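\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Dint}{\mathbb{D}_{\rm int}}
\newcommand{\Ppen}{\mathbb{P}_{\rm pen}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title[Strong duality without coercivity]{Strong duality without coercivity for\\ convex relaxations of variational problems}
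\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The minimum of an integral functional can be bounded from below by a convex program over multipliers or by a convex program over measures. The two bounds are known to agree under boundedness or coercivity assumptions. We prove that they agree for problems with natural boundary conditions and a convex range, with no growth condition or lower bound on the integrand in the unknown, provided that the integrand has, locally in the unknown, growth of order $p$ in the gradient and $p$ exceeds the space dimension $n$. The condition $p>n$ is sharp, but a slightly stronger form of the multiplier bound works for all $p>1$. For $p>n$ and arbitrary constraints we obtain a necessary and sufficient condition for strong duality. For Dirichlet problems we prove strong duality for a class of integrands that allows linear growth and contains almost every polynomial. Polynomial examples show that duality gaps do occur.
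\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Many questions in mechanics and control ask for the infimum $L^*$ of a functional
\begin{equation}
L[u]:=\int_X l(x,u,Du)\dd x
\end{equation}
over the set $\mathcal U$ of functions $u\in W^{1,\infty}(X;\R^m)$ such that
\begin{subequations}
\begin{gather}
\textstyle\int_X f(x,u,Du)\dd x=0,\\
\label{e:pw1} g(x,u,Du)=0,\quad u\in Y,\quad Du\in Z\quad\text{a.e. on }X,\\
\label{e:pw2} h_i(x,u)=0\quad\text{a.e. on }\partial X_i,\quad i=1,\ldots,s.
\end{gather}
\end{subequations}
Here $X\subset\R^n$ is a bounded connected Lipschitz domain. Its boundary is a union of compact smooth pieces $\partial X_i$ whose overlaps have zero surface measure $\sigma$. Each piece is the support of its own surface measure, and the outward normal $\hat n$ extends continuously to it. The functions $l,f,g,h_i$ are continuous, the sets $Y\subseteq\R^m$ and $Z\subseteq\R^{m\times n}$ are closed, and $\mathcal U\neq\emptyset$.

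Two convex programs bound $L^*$ from below. The first goes back to Valmorbida \textit{et al.}~\cite{VAP} and was developed by Chernyavsky \textit{et al.}~\cite{CBFG}. One adds the divergence of a field $\theta(x,u)$ to the integrand, subtracts its boundary flux, and estimates the result pointwise. We call the best such bound $\DD$. The second, due to Korda \textit{et al.}~\cite{KHL}, replaces $u$ by a measure that obeys the divergence theorem, and has optimal value $\PP$. Always $\DD\le\PP\le L^*$. Strong duality, $\DD=\PP$, means that every bound below $\PP$ can be proved by exhibiting a single field $\theta$.

Fantuzzi~\cite[Theorem 1]{F} proved strong duality for bounded $Y$ and $Z$. The most general extension we know is by Fantuzzi and Tobasco~\cite[Theorem 4.2]{FT}, who work in $W^{1,p}$ with fields of matching growth. They assume that some field makes the integrand at least $\beta(|u|^q+|Du|^q-1)$ and the boundary term at least $\beta(|u|^q-1)$ with $\beta>0$, and that $f$ grows with an exponent less than $q$. (One needs $q>1$; see section~\ref{ss:gaps}.) The authors of~\cite[section 1.2]{CBFG} report that they know of no counterexample when such conditions fail. Related duality results exist in special dimensions. Bouchitt\'e and Fragal\`a~\cite{BF} treat coercive scalar problems using nonsmooth fields. For curves, R\'ios-Zertuche~\cite{RZ} needs no growth condition, but assumes that a minimizing measure exists and obtains a Lipschitz multiplier on a relatively compact set. The separate question of whether $\PP=L^*$ is studied in~\cite{FT,HKKR,KR}.

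This work proves strong duality without global coercivity and determines some of its limits. Our main result, Theorem~\ref{th:main}, concerns integrands that behave like $|Du|^p$ while $u$ stays bounded, such as $|Du|^p+U(x,u)$ with \emph{any} continuous $U$. If the only pointwise constraint is that $u$ lies in a convex set with nonempty interior, and the integral constraint satisfies a Slater condition, then $\DD=\PP$ whenever $p>n$. This is false for each $1<p\le n$, but becomes true again if the pointwise estimate is integrated in $x$ as in~\cite{CBFG}. For $p>n$ and arbitrary constraints, we show that $\DD=\PP$ exactly when the constraints of the measure program can be enforced by penalization. Theorem~\ref{th:dirichlet} treats Dirichlet problems. It allows linear growth and integral constraints that grow as fast as $l$, and it gives strong duality for almost every polynomial integrand.

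Sections~\ref{s:mult} and~\ref{s:meas} describe the two relaxations and collect the estimates we need. Section~\ref{s:duality} contains the theorems and the counterexamples, and section~\ref{s:comments} discusses their scope.

\section{The relaxation over multipliers}\label{s:mult}

\subsection{The convex program}
It is convenient to treat the interior and the boundary together. Let $\cX$ be the disjoint union of the pieces $\overline X,\partial X_1,\ldots,\partial X_s$. Let $\lambda$ be Lebesgue measure on the first (interior) piece and $\sigma$ on the others, and let $\one_X$ be the indicator of the interior piece. Sobolev functions on $X$ are viewed as functions on $\cX$ by taking traces. Similarly, $\cE$ is the disjoint union of
\[
\overline X\times\R^m\times\R^{m\times n}\qquad\text{and}\qquad \partial X_i\times\R^m\times\{0\},\quad i=1,\ldots,s,
\]
with points $(x,y,z)$. We set $l=f=0$ on the boundary pieces. The closed set $K\subseteq\cE$ is defined by $g=0$, $y\in Y$, $z\in Z$ on the interior piece and by $h_i=0$, $y\in Y$ on the others. Matrices carry the Frobenius norm, and $p'=p/(p-1)$.

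For $\theta\in\Theta:=C^1(\overline X\times\R^m;\R^n)$ define $\cD\theta\in C(\cE)$ by
\begin{equation}
\cD\theta:=\begin{cases}\nabla_x\cdot\theta+\tr(z\,D_y\theta)&\text{on the interior piece},\\ -\theta\cdot\hat n&\text{on the boundary pieces}.\end{cases}
\end{equation}
For scalar $C^1$ functions $\zeta(y)$, $\phi(x)$ and $C^1$ maps $T:\R^m\to\R^m$,
\begin{equation}\label{e:rules}
\begin{gathered}
\cD(\zeta\theta)=\zeta\,\cD\theta+\nabla\zeta\cdot z\theta,\qquad
\cD(\phi\theta)=\phi\,\cD\theta+\one_X\nabla\phi\cdot\theta,\\
\cD[\theta(x,Ty)]=(\cD\theta)(x,Ty,DT(y)z).
\end{gathered}
\end{equation}
The multiplier bound of~\cite{F} is
\begin{equation}\label{e:D}
\DD:=\sup\Big\{\int_\cX k\dd\lambda:\ l+af+\cD\theta\ge k\text{ on }K,\ a\in\R,\ \theta\in\Theta\Big\},
\end{equation}
where $k:\cX\to\R$ is constant on each piece. In~\cite{F} the constraints $g=0$ and $h_i=0$ have continuous multipliers of their own, which gives the same value. Indeed, if $F\ge k$ where $g=0$, then $\phi=(k-\eps-F)^+/g$ extends continuously by zero and $F+\phi g\ge k-\eps$.

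We will see that allowing $k\in C(\cX)$ does not change $\DD$. Allowing all integrable Borel functions $k:\cX\to[-\infty,\infty)$ gives a value $\Dint\ge\DD$. This amounts to minimizing over $(y,z)$ for each $x$ and then integrating, as in~\cite[(2.7b)]{CBFG}.

\subsection{Fields that depend only on $x$}
The letter $\xi$ always denotes a field in $C^1(\overline X;\R^n)$, so $\cD\xi\in C(\cX)$ and $\int\cD\xi\dd\lambda=0$. We need three facts about such fields, which are proved in appendix~\ref{app}.

\begin{lemma}\label{l:density}
Let $\rho$ be a finite non-negative measure on $\cX$ with interior part $\rho_0$, and let $v\in L^1(\rho_0;\R^n)$. If $\int\cD\xi\dd\rho=-\int v\cdot\xi\dd\rho_0$ for all $\xi$, then $\rho=\varrho\lambda$ with $\varrho\in W^{1,1}(X)$ and $\nabla\varrho=v\varrho$.
\end{lemma}

Given $1<p<\infty$, let $\cB$ be the completion of $L^1(\lambda)$ in the norm
\begin{equation}\label{e:Bnorm}
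\|k\|_\cB:=\inf_\xi\big\{\|\xi\|_{L^{p'}(X)}+\|k-\cD\xi\|_{L^1(\lambda)}\big\}.
\end{equation}

\begin{lemma}\label{l:biting}
Let $(k_j)\subset C(\cX)$ be bounded in $L^1(\lambda)$. Along a subsequence, there are $\phi_j\in C^1(\overline X;[0,1])$ such that $\phi_j\to0$ in $W^{1,p}(X)$ and $(1-\phi_j)k_j$ converges weakly in $\cB$.
\end{lemma}

\begin{lemma}\label{l:riccati}
Let $p>n$. For each $\alpha>0$ there is $\beta>0$ with the following property. If $0\le e\in C(\cX)$ and $\int e\dd\lambda\le\beta$, then some $\xi$ satisfies $\cD\xi\ge e-\alpha+\alpha^{-1}\one_X|\xi|^{p'}$ on $\cX$.
\end{lemma}

\section{The relaxation over measures}\label{s:meas}

\subsection{The convex program}
Let $\cM_0$ be the set of non-negative measures $\mu$ on $\cE$ that give the pieces masses $|X|,\sigma(\partial X_1),\ldots,\sigma(\partial X_s)$ and satisfy
\begin{equation}\label{e:liouville}
\langle\cD\theta,\mu\rangle=0\qquad\forall\theta\in\Theta.
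\end{equation}
The integrals in~\eqref{e:liouville} all exist exactly when $y$ is bounded on the support of $\mu$ and $\langle|z|,\mu\rangle<\infty$, and we include this in the definition. (Test with fields having a single nonzero component $y_j$, $\zeta(y)$ or $x_i\zeta(y)$.) Let $\cM$ consist of those $\mu\in\cM_0$ that are supported in $K$, integrate $l$ and $f$, and satisfy $\langle f,\mu\rangle=0$. The measure bound of~\cite{F,KHL} is
\begin{equation}
\PP:=\inf_{\mu\in\cM}\langle l,\mu\rangle.
\end{equation}
By Lemma~\ref{l:density} with $v=0$, every $\mu\in\cM_0$ has $x$-marginal $\lambda$ (cf.~\cite[Lemma A.1]{HKKR}). Hence $\DD\le\Dint\le\PP$.

We will sometimes assume the Slater condition
\begin{equation}\label{e:S}\tag{S}
f\equiv0,\ \text{ or }\ \pm\textstyle\int_Xf(x,u^\pm,Du^\pm)\dd x>0\ \text{ for some Lipschitz $u^\pm$ satisfying \eqref{e:pw1}, \eqref{e:pw2}.}
\end{equation}
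It is used as follows. Let $\mathcal N$ be a convex set of measures that integrate $c$ and $f$, containing the occupation measures of $u^\pm$. The function $t\mapsto\inf\{\langle c,\mu\rangle:\mu\in\mathcal N,\ \langle f,\mu\rangle=t\}$ is convex and is less than $+\infty$ near $0$. If its value $V_0$ at $0$ is finite, it has a subgradient there, so
\begin{equation}\label{e:lagrange}
\langle c+af,\mu\rangle\ge V_0\quad\text{for some }a\in\R\text{ and all }\mu\in\mathcal N.
\end{equation}
This is trivially true also when $f\equiv0$.

For closed $A\subseteq\cE$, let $V(c,A)$ be the infimum of $\langle c,\mu\rangle$ over all $\mu\in\cM_0$ supported in $A$. Our starting point is a variant of the duality theorems of~\cite{F,FT}.

\begin{proposition}\label{p:bounded}
Let $A\subseteq\cE$ be closed, bounded in $y$, and meet every piece. Let $c\in C(A)$ satisfy $c\ge C^{-1}|z|^p-C$ with $p>1$. For each real $V_0<V(c,A)$ there are $\theta\in\Theta$ and a piecewise constant $k$ with $c+\cD\theta\ge k$ on $A$ and $\int k\dd\lambda\ge V_0$.
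\end{proposition}

\begin{proof}
Let $\mathcal N$ be the set of finitely supported non-negative measures on $A$ with the prescribed masses. If the claim fails, then $\inf_{\mathcal N}\langle c+\cD\theta,\mu\rangle<V_0$ for all $\theta$. Enumerate the monomial fields as $\theta_1,\theta_2,\ldots$ and apply the minimax theorem~\cite{Sion} to combinations of the first $N$ with coefficients in $[-N,N]$. This gives $\mu_N\in\mathcal N$ with
\[
\langle c,\mu_N\rangle+N\sum_{i\le N}|\langle\cD\theta_i,\mu_N\rangle|\le V_0+1/N.
\]
The moments $\langle|z|^p,\mu_N\rangle$ are bounded, so a subsequence converges narrowly to a measure $\mu$ on $A$ with $\langle c,\mu\rangle\le V_0$. Since $\cD\theta_i$ grows linearly in $z$ and $p>1$, we have $\langle\cD\theta_i,\mu\rangle=0$ for all $i$. Polynomial approximation in $C^1$ gives $\mu\in\cM_0$, a contradiction.
\end{proof}

Take $A=\{y=0,z=0\}$ and $c=k\in C(\cX)$. We find that some $k+\cD\xi$ dominates a piecewise constant function whose integral is as close to $\int k\dd\lambda$ as we wish. Thus \emph{continuous $k$ may be used in~\eqref{e:D}}.

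\subsection{A local gradient bound}\label{ss:cacc}
Let $1<p<\infty$. We call $c\in C(\cE)$ \emph{$p$-regular} if for every $r$ there are a constant $C_r$ and a modulus of continuity $\omega_r$ such that, for $|y|\le r$ and $\delta\le1$,
\begin{subequations}
\begin{gather}
\label{e:H1} C_r^{-1}|z|^p-C_r\le c(x,y,z)\le C_r(1+|z|^p),\\
\label{e:H2} |c(x,y',z')-c(x,y,z)|\le\omega_r(\delta)(1+|z|^p)\quad\text{if }|y'-y|\le\delta,\ |z'-z|\le\delta|z|.
\end{gather}
\end{subequations}
Nothing is assumed about how $C_r$ and $\omega_r$ depend on $r$, and on the boundary pieces continuity suffices. For example, a polynomial of degree $p$ in $z$ with coefficients continuous in $(x,y)$ is $p$-regular if its leading form is everywhere positive definite. A continuous function is of \emph{lower order} if it is $o(|z|^p)$ as $|z|\to\infty$, uniformly for bounded $(x,y)$. Adding such a function preserves $p$-regularity.

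Fix a closed convex set $Q\subseteq\R^m$ that contains the unit ball. For $r\ge1$ put $Q_r=\{y\in Q:|y|\le r\}$, and let $A$ and $A_r$ be the subsets of $\cE$ where $y\in Q$ and $y\in Q_r$. An \emph{$R$-certificate} for $c$ is a pair $(\theta,k)\in\Theta\times C(\cX)$ such that
\[
\theta(\cdot,0)=0,\qquad \textstyle\int k\dd\lambda\ge-1,\qquad S:=c+\cD\theta-k\ge0\ \text{ on }A_R.
\]
If $c$ is $p$-regular and $V(c,A)>V_0\ge-1$, there is an $R$-certificate with $\int k\dd\lambda\ge V_0$ for every $R$. To obtain it, apply Proposition~\ref{p:bounded} on $A_R$, then subtract $\xi=\theta(\cdot,0)$ from $\theta$ and $\cD\xi$ from $k$.

\begin{lemma}\label{l:apriori}
Let $c$ be $p$-regular. Every $R$-certificate satisfies $k\le C$, $\|k\|_{L^1(\lambda)}\le C$, and $\|\theta(\cdot,y)\|_{L^{p'}(X)}\le C_r$ for $y\in Q_r$ and $r\le R$. The constants do not depend on $R$ or on the certificate.
\end{lemma}

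\begin{proof}
From $S(x,0,0)\ge0$ we get $k\le c(\cdot,0,0)$, and the bounds on $k$ follow. For $y\in Q_r$, the divergence theorem gives $\int S(x,y,0)\dd\lambda=\int[c(x,y,0)-k]\dd\lambda\le C_r$. On the interior piece,
\[
0\le S(x,y,z)\le S(x,y,0)+C_r(1+|z|^p)+\tr(z\,D_y\theta).
\]
Minimizing over $z$ yields $|D_y\theta|^{p'}\le C_r[1+S(x,y,0)]$. Therefore $\|D_y\theta(\cdot,y)\|_{L^{p'}(X)}\le C_r$, and we integrate along the segment from $0$ to $y$.
\end{proof}

The next estimate replaces coercivity. It shows that a large gradient where $y$ is bounded cannot be paid for by negative costs where $y$ is large.

\begin{proposition}\label{p:cacc}
Let $c$ be $p$-regular with $V(c,A)=0$. For every $r\ge1$ there is $C_r$ such that
\[
\langle\one_{\{|y|\le r\}}|z|^p,\mu\rangle\le C_r\big(1+\langle c,\mu\rangle\big)\quad\text{for all $\mu\in\cM_0$ supported in $A$.}
\]
\end{proposition}

\begin{proof}
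We may assume that $\Lambda:=1+\langle c,\mu\rangle\ge1$ is finite. Choose $R\ge r+1$ such that $\mu$ is supported in $A_R$, and take an $R$-certificate $(\theta,k)$. Then $\langle S,\mu\rangle\le\Lambda$. Below, $C$ may depend on $r$ but not on $\mu$, $R$ or the certificate.

For $b\ge0$ and $|v|\le1$ let $H_{b,v}y=e^{-b}y+(1-e^{-b})v$. These maps send $Q_{r+1}$ into itself, and $H_{b',v'}H_{b,v}=H_{b+b',v''}$ for some $|v''|\le1$. For $t\in[r,r+1]$ define the finite nondecreasing functions
\[
N(t)=\langle\one_{\{|y|\le t\}}|z|^p,\mu\rangle,\qquad
M(t)=\sup_{b\le t-r,\ |v|\le1}\langle\one_{\{|y|\le t\}}|z|\,|\theta(x,H_{b,v}y)|,\mu\rangle.
\]
Let $r\le t<t'\le r+1$ and $d=t'-t$. Take a cutoff $\zeta(y)\in[0,1]$ that equals $1$ for $|y|\le t$ and $0$ for $|y|\ge t'$, with $|\nabla\zeta|\le2/d$. For $H=H_{b,v}$ with $b\le t'-r$, write $S_H$ and $c_H$ for the values of $S$ and $c$ at $(x,Hy,e^{-b}z)$. Testing~\eqref{e:liouville} with $\zeta(y)\theta(x,Hy)$ and using~\eqref{e:rules} and Lemma~\ref{l:apriori} gives
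\begin{equation}\label{e:test}
|\langle\zeta(S_H-c_H),\mu\rangle|\le C+2d^{-1}M(t').
\end{equation}
The case $b=0$ and~\eqref{e:H1} imply
\begin{equation}\label{e:N}
N(t)\le C\Lambda+Cd^{-1}M(t').
\end{equation}

To estimate $M$, choose $z'$ with $|z'|=|z|$ and $\tr(z'D_y\theta)=-|z||D_y\theta|$ at $(x,Hy)$. The inequality $S(x,Hy,e^{-b}z+z')\ge0$ gives $|z|\,|D_y\theta(x,Hy)|\le S_H+C(1+|z|^p)$. By~\eqref{e:test},
\begin{equation}\label{e:grad}
\langle\zeta|z|\,|D_y\theta(x,Hy)|,\mu\rangle\le C[1+N(t')]+2d^{-1}M(t').
\end{equation}
For $\bar y\in Q_{r+1}$ and $0<\delta\le1$, integrate along the path $b'\mapsto H_{b',v'}\bar y$ and average over $v'$ to get
\[
|\theta(x,\bar y)|\le C\delta^{-m}\int_{Q_{r+1}}|\theta(x,y')|\dd y'+C\int_{|v'|\le1}\int_0^\delta|D_y\theta(x,H_{b',v'}\bar y)|\dd b'\dd v'.
\]
Use this with $\bar y=H_{b,v}y$, $b\le t-r$ and $\delta=\gamma d$, where $0<\gamma\le1$. The first integral is bounded in $L^{p'}(X)$ by Lemma~\ref{l:apriori}, and $\mu$ has marginal $\lambda$. So H\"older's inequality and~\eqref{e:grad} give
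\begin{equation}\label{e:M}
M(t)\le C(\gamma d)^{-m}N(t')^{1/p}+C\gamma d\,[1+N(t')]+C\gamma M(t').
\end{equation}

Recall the iteration lemma~\cite[Lemma 6.1]{Giusti}: if $G\ge0$ is bounded on $[t_0,t_1]$ and $G(t)\le\frac12G(t')+a_1(t'-t)^{-\nu}+a_2$ for all $t<t'$ in that interval, then $G(t_0)\le C_\nu[a_1(t_1-t_0)^{-\nu}+a_2]$. For small $\gamma$, \eqref{e:M} lets us apply it to $M$ on $[t'',t']$, where $t''=(t+t')/2$. This bounds $M(t'')$ by a multiple of the first two terms in~\eqref{e:M}. Inserting the bound into~\eqref{e:N}, written for the pair $t<t''$, we obtain
\[
N(t)\le C\Lambda+C\gamma^{-m}d^{-m-1}N(t')^{1/p}+C\gamma[1+N(t')].
\]
Fix $\gamma$ small and use Young's inequality to get $N(t)\le\frac12N(t')+Cd^{-(m+1)p'}+C\Lambda$. A second application of the iteration lemma gives $N(r)\le C\Lambda$.
\end{proof}

\section{Duality}\label{s:duality}

\subsection{Integrands with arbitrary growth in the unknown}
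For $p$-regular $l$ and lower-order $f$, define the penalized value of the measure program by
\begin{equation}
\Ppen:=\sup_{a,\Pi}\ \inf_{\mu\in\cM_0}\langle l+af+\Pi,\mu\rangle,
\end{equation}
where $a\in\R$ and $\Pi\ge0$ is a lower-order function that vanishes on $K$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $1<p<\infty$, let $l$ be $p$-regular, and let $f$ be of lower order.
\begin{enumerate}
\item[(i)] Suppose that the only pointwise constraint is $u\in Y$, where $Y$ is convex with nonempty interior (possibly $Y=\R^m$), and that~\eqref{e:S} holds. Then $\Dint=\PP$. If $p>n$, then $\DD=\PP$.
\item[(ii)] For arbitrary constraints, $\DD\le\Ppen\le\Dint\le\PP$. If $p>n$, then $\DD=\Ppen$, so the duality is strong if and only if $\Ppen=\PP$.
\item[(iii)] If $p\le n$, then for every $X$ and $m$ there is an unconstrained problem with $p$-regular $l$ such that $\DD=-\infty<\PP$.
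\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q$ and $A$ be as in section~\ref{ss:cacc}. Steps 1--4 prove the following claim.

\smallskip
\emph{If $c$ is $p$-regular, $V(c,A)>-\infty$ and $0<\eps<\frac12$, there are $\theta\in\Theta$ and an integrable Borel function $k$ such that $c+\cD\theta\ge k$ on $A$ and $\int k\dd\lambda\ge V(c,A)-4\eps$. If $p>n$, then $k$ can be taken continuous.}
\smallskip

We build $\theta$ by gluing certificates for growing balls. Smoothing and gluing are familiar for Hamilton--Jacobi subsolutions on noncompact manifolds~\cite{FM}, but those are locally Lipschitz, while we have only the integral bounds of Lemma~\ref{l:apriori}. Subtracting a constant from $c$, we assume that $V(c,A)=0$.

\smallskip
\emph{Step 1: creating slack and smoothing in $y$.}
Let $w=\eta(y)(1+|z|^p)$ with $\eta>0$ continuous. If $\eta$ is small enough on each shell $j-1\le|y|\le j$, then $c-3w$ is $p$-regular and, by Proposition~\ref{p:cacc}, $\langle3w,\mu\rangle\le\eps(1+\langle c,\mu\rangle)$ for all $\mu\in\cM_0$ supported in $A$. Hence $V(c-3w,A)\ge-\eps$. For each integer $R\ge1$ choose an $R$-certificate $(\theta_R,k_R)$ for $c-3w$ with $\int k_R\dd\lambda\ge-2\eps$.

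For $|v|\le1$ let $T_vy=y+\delta(y)(v-y)$, where $\delta:\R^m\to(0,1)$ is smooth. These maps send each $Q_r$ into itself. Using a partition of unity we can make $\delta$ and $\nabla\delta$ as small as we wish on each shell. By~\eqref{e:H2}, we may therefore assume that
\[
(c-3w)(x,T_vy,DT_v(y)z)\le(c-2w)(x,y,z)\quad\text{on }\cE.
\]
Let $\cK\theta(x,y)$ be the mean of $\theta(x,T_vy)$ over $|v|\le1$. By~\eqref{e:rules},
\begin{equation}\label{e:smoothed}
c-2w+\cD\cK\theta_R\ge k_R\quad\text{on }A_R.
\end{equation}
Write $[\theta]_r(x)=\sup_{y\in Q_r}|\theta(x,y)|$. For $y\in Q_r$, the operator $\cK$ averages over a ball of radius $\delta(y)$ inside $Q_r$, so
\begin{equation}\label{e:Kbound}
\big\|[\cK\theta]_r\big\|_{L^{p'}(X)}\le C_r\|\theta\|_{L^{p'}(X\times Q_r)}.
\end{equation}

\emph{Step 2: making the certificates converge.}
By Lemmas~\ref{l:biting} and~\ref{l:apriori}, along a subsequence there are $\phi_R\in C^1(\overline X;[0,1])$ with $\phi_R\to0$ in $W^{1,p}(X)$ and $(1-\phi_R)k_R\rightharpoonup k_\infty$ in $\cB$. We may also assume that $\theta_R':=(1-\phi_R)\theta_R\rightharpoonup\theta_\infty$ in $L^{p'}(X\times Q_r)$ for every $r$. Multiply~\eqref{e:smoothed} by $1-\phi_R$ and recall that $c-2w\ge-C_r$ on $A_r$. For $R\ge r$ this gives
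\[
c-2w+\cD\cK\theta'_R\ge k_{R,r}:=(1-\phi_R)k_R-C_r\phi_R-\one_X|\nabla\phi_R|\,[\cK\theta_R]_r\quad\text{on }A_r.
\]
For fixed $r$, the last two terms tend to zero in $L^1(\lambda)$, by the trace theorem and~\eqref{e:Kbound}. Thus $k_{R,r}\rightharpoonup k_\infty$ in $\cB$ for every $r$. Since $k_R\le C$, also $\liminf_R\int k_{R,r}\dd\lambda\ge-2\eps$.

Let $(\eps_j)$ be a decreasing sequence of positive numbers, to be chosen later. By Mazur's lemma and~\eqref{e:Kbound}, for each $j\ge1$ some convex combination $(\vartheta_j,\kappa_j)\in\Theta\times C(\cX)$ of the pairs $(\cK\theta_R',k_{R,j+1})$ with large $R$ satisfies $\int\kappa_j\dd\lambda\ge-3\eps$ and
\begin{gather}
\label{e:local} c-2w+\cD\vartheta_j\ge\kappa_j\quad\text{on }A_{j+1},\\
\big\|[\vartheta_j-\cK\theta_\infty]_{j+1}\big\|_{L^{p'}(X)}+\|\kappa_j-k_\infty\|_\cB\le\eps_j.\nonumber
\end{gather}
By~\eqref{e:Bnorm} there are fields $\xi_j$ with $\|\xi_j\|_{L^{p'}(X)}+\|\kappa_{j+1}-\kappa_j-\cD\xi_j\|_{L^1(\lambda)}\le3\eps_j$. The continuous function $d_j:=[\vartheta_{j+1}-\vartheta_j-\xi_j]_{j+1}$ then satisfies $\|d_j\|_{L^{p'}(X)}\le5\eps_j$.

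\smallskip
\emph{Step 3: gluing.}
Let $\chi_j(y)\in[0,1]$ be smooth, equal to $0$ for $|y|\le j$ and to $1$ for $|y|\ge j+1$, with $|\nabla\chi_j|\le2$. The locally finite sum
\[
\theta:=\vartheta_1+\sum_{j\ge1}\chi_j(\vartheta_{j+1}-\vartheta_j-\xi_j)
\]
belongs to $\Theta$ and equals $\vartheta_1$ for $|y|\le1$. Where $j\le|y|\le j+1$, combine~\eqref{e:local} for $j$ and $j+1$ with weights $1-\chi_j$ and $\chi_j$ to find
\[
c-2w+\cD\theta\ge\kappa_1+\sum_{i\le j}\chi_i(\kappa_{i+1}-\kappa_i-\cD\xi_i)-2|z|d_j.
\]
On this shell $2|z|d_j\le w+C_j\one_Xd_j^{p'}$, where $C_j$ depends only on $j$, $p$ and $\eta$. Consequently
\begin{equation}\label{e:glued}
c-w+\cD\theta\ge\kappa_1-\sum_{j\ge1}\one_{\{|y|\ge j\}}e_j\ \text{ on }A,\qquad e_j:=|\kappa_{j+1}-\kappa_j-\cD\xi_j|+C_j\one_Xd_j^{p'}.
\end{equation}
Each $e_j$ is continuous on $\cX$, and $\int e_j\dd\lambda\le3\eps_j+C_j(5\eps_j)^{p'}$. Choose the $\eps_j$ so that $\sum_j\int e_j\dd\lambda\le\eps$. Then $k=\kappa_1-\sum_je_j$ proves the first part of the claim.

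\smallskip
\emph{Step 4: absorbing the errors when $p>n$.}
Fix $\alpha_j>0$ with $\lambda(\cX)\sum_j\alpha_j\le\eps$ and $(2p)^p\alpha_j^{p-1}\le\min_{|y|\le j}\eta$. Choose the $\eps_j$ so small that Lemma~\ref{l:riccati} applies to $e_j$ and $\alpha_j$, and let $\xi_j'$ be the field it provides. Put $\chi_0\equiv1$. By~\eqref{e:rules} and Young's inequality,
\begin{align*}
\cD(\chi_{j-1}^p\xi_j')&\ge\chi_{j-1}^p\big(e_j-\alpha_j+\alpha_j^{-1}\one_X|\xi_j'|^{p'}\big)-p\chi_{j-1}^{p-1}|\xi_j'|\,|\nabla\chi_{j-1}|\,|z|\\
&\ge\one_{\{|y|\ge j\}}e_j-\alpha_j-p^p\alpha_j^{p-1}|\nabla\chi_{j-1}|^p|z|^p.
\end{align*}
At each $y$ at most one $\nabla\chi_{j-1}$ is nonzero, so the last terms sum to at least $-w$. The locally finite sum $\theta^*=\theta+\sum_j\chi_{j-1}^p\xi_j'$ lies in $\Theta$, and~\eqref{e:glued} gives $c+\cD\theta^*\ge\kappa_1-\sum_j\alpha_j$ on $A$. The claim is proved.

\smallskip
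\emph{Step 5: parts (i) and (ii).}
In (i) we may assume that $\PP>-\infty$. After translating and rescaling the unknown, we may take $Q=Y$, so that $A=K$. Apply~\eqref{e:lagrange} to the measures in $\cM_0$ that are supported in $K$ and have $\langle|z|^p,\mu\rangle<\infty$. Measures with infinite $p$-th moment have $\langle l+af,\mu\rangle=+\infty$, so we obtain $a$ with $V(l+af,K)\ge\PP$. The claim for $c=l+af$ gives (i).

In (ii), the claim for $Q=\R^m$ and $c=l+af+\Pi$ gives $\Ppen\le\Dint$, and gives $\Ppen\le\DD$ if $p>n$. Conversely, let $(a,\theta,k)$ be feasible in~\eqref{e:D}. The function $\Pi=(k-l-af-\cD\theta)^+$ vanishes on $K$. For bounded $y$ it also vanishes when $|z|$ is large, so it is of lower order. Since $\langle l+af+\Pi,\mu\rangle\ge\int k\dd\lambda$ on $\cM_0$, we get $\DD\le\Ppen$.

\smallskip
\emph{Step 6: part (iii).}
Take balls $B_j\Subset X$ with $|B_j|\le4^{-j}$, $j\ge1$. Points have zero $p$-capacity when $1<p\le n$. Hence there are Lipschitz functions $u_j$, supported in $B_j$ and equal to $j$ on a smaller ball, with $\int|\nabla u_j|^p\le4^{-j}$. Let $e_j\ge0$ be smooth and supported in the smaller ball, with $\int e_j=2^{-j}$. Let $\chi\in C_c^\infty((-\frac12,\frac12);[0,1])$ satisfy $\chi(0)=1$. The integrand
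\[
l=|z|^p-\sum_{j\ge1}e_j(x)\chi(y_1-j)
\]
is $p$-regular because the sum is locally finite, and $\PP\ge-1$ because $l\ge-\sum_je_j$. Suppose that $l+\cD\theta\ge b$ on the interior piece for some $\theta\in\Theta$ and $b\in\R$. Integrating over $B_j$ along $u=(u_j,0,\ldots,0)$ gives
\[
b|B_j|\le4^{-j}-2^{-j}+\int_{B_j}\nabla_x\cdot\theta(x,0)\dd x,
\]
which is false for large $j$. Hence $\DD=-\infty$.
\end{proof}

\begin{remark}
When $Z$ is bounded, the criterion in (ii) applies to \emph{all} continuous data. Multiply $l$ and $f$ by a compactly supported cutoff in $z$ that equals $1$ on $Z$, and add $\operatorname{dist}(z,Z)^{n+1}$ to $l$ on the interior piece. This makes $l$ $(n+1)$-regular and changes neither $\PP$ nor $\DD$.
\end{remark}

\subsection{Dirichlet problems}
Under Dirichlet conditions, a uniform continuity assumption can take the place of~\eqref{e:H1}. Let $W\ge1$ be continuous on the interior piece of $\cE$, and set $W=0$ on the others. We call a function $F$ on the interior piece \emph{$W$-uniform} if $|F|\le CW$ and
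\[
|F(x',y',z')-F(x,y,z)|\le\omega(\delta)W(x,y,z)\quad\text{if }|x'-x|+|y'-y|\le\delta,\ |z'-z|\le\delta(1+|z|),
\]
where $\omega(\delta)\to0$ as $\delta\to0$. Let $P(\eps)$ be the infimum of $\langle l-\eps W,\mu\rangle$ over the compactly supported $\mu\in\cM$.

\begin{theorem}\label{th:dirichlet}
Suppose that the only pointwise constraint is $u=u_0$ on $\partial X$, with $u_0\in C^1(\overline X;\R^m)$, and that~\eqref{e:S} holds. Let $l$, $f$ and $W$ be $W$-uniform. If $P(\eps_0)>-\infty$ for some $\eps_0>0$, then $\DD=\PP=P(0)$.
\end{theorem}

\begin{proof}
The substitution $u\mapsto u-u_0$ preserves the hypotheses, so let $u_0=0$. The function $P$ is concave, nonincreasing and finite on $[0,\eps_0]$, so $P(\eps)\to P(0)\ge\PP$ as $\eps\to0$. It suffices to prove that $\DD\ge P(\eps)-\eps$ for $0<\eps<\eps_0$.

Apply~\eqref{e:lagrange} to the compactly supported measures in $\cM_0$ carried by $K$. It gives $a$ such that $c=l+af-\eps W$ has $\langle c,\mu\rangle\ge P(\eps)$ for all of them. Proposition~\ref{p:bounded} then gives $\theta_R\in\Theta$ and $k_R\in C(\cX)$, normalized as before so that $\theta_R(\cdot,0)=0$, with
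\[
S_R:=c+\cD\theta_R-k_R\ge0\ \text{ on }K\cap\{|y|,|z|\le R\},\qquad\textstyle\int k_R\dd\lambda\ge P(\eps)-\eps.
\]
Setting $y=0$ and $z=0$ shows that $k_R\le0$ on the boundary pieces and $k_R\le C_0:=\max|c(\cdot,0,0)|$ on $\overline X$. Hence $\int_Xk_R\dd x\ge P(\eps)-\eps$, and $k_R$ is bounded in $L^1(X)$.

Let $X'\Subset X$ be open and let $\zeta\in C_c^1(X;[0,1])$ equal $1$ on $X'$. Write $W^*(y)$ for the maximum of $W(x,y',z)$ over $x\in\overline X$ and $|y'|,|z|\le(1+\|\nabla\zeta\|_\infty)(1+|y|)$, and let $R$ exceed this radius. Integrating $S_R\ge0$ over $X$ along $u(x)=\zeta(x)y$ gives $\int_{X'}S_R(x,y,0)\dd x\le CW^*(y)$. Using $S_R(x,y,z)\ge0$ for all $|z|=1+|y|$, we deduce that
\begin{equation}\label{e:tame}
\int_{X'}|D_y\theta_R(x,y)|\dd x\le\frac{CW^*(y)}{1+|y|}.
\end{equation}
In particular, $\theta_R(\cdot,y)$ is bounded in $L^1(X')$ as $R\to\infty$, locally uniformly in $y$.

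Let $\Psi(x)=x-t\tau(x)$, where $t>0$ is small and $\tau$ is the transversal field of appendix~\ref{app}. Choose $X'\supset\Psi(\overline X)$. For fixed $z$, convolve $\theta_R$, $k_R$ and $c$ with mollifiers of small radius $\delta_1$ in $x$ and $\delta_2$ in $y$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1_{\rm loc}$ as $R\to\infty$, and the limits satisfy
\[
\bar c+\cD\bar\theta\ge\bar k\quad\text{on }\Psi(\overline X)\times\R^m\times\R^{m\times n},\qquad
\int_{\Psi(X)}\bar k\dd x\ge P(\eps)-\eps-C_0|X\setminus\Psi(X)|.
\]
Moreover, $|\bar\theta(\cdot,0)|\le C(t,\delta_1)\delta_2$ by~\eqref{e:tame}. Put $J=\det D\Psi$ and $\theta(x,y)=J\,(D\Psi)^{-1}\bar\theta(\Psi(x),y)$. On the interior piece, the Piola identity gives
\[
\cD\theta(x,y,z)=J\,(\cD\bar\theta)\big(\Psi(x),y,z(D\Psi)^{-1}\big).
\]
Since $c$ is $W$-uniform, $J\,\bar c(\Psi(x),y,z(D\Psi)^{-1})\le(c+\eps W)(x,y,z)$ for small $t,\delta_1,\delta_2$. Therefore $l+af+\cD\theta\ge J\,\bar k\circ\Psi$ on the interior piece, while $\cD\theta\ge-C(t,\delta_1)\delta_2$ on the boundary pieces of $K$. Letting $\delta_2\to0$ and then $t\to0$ gives $\DD\ge P(\eps)-\eps$.
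\end{proof}

\begin{corollary}\label{c:dirichlet}
Consider a Dirichlet problem as in Theorem~\ref{th:dirichlet} that satisfies~\eqref{e:S}.
\begin{enumerate}
\item[(a)] If $l$ is bounded below, and $l$ and $f$ are $W$-uniform for $W=1+l-\inf l$, then $\DD=\PP$.
\item[(b)] Let $p\ge2$ be even and let $f$ be a polynomial of degree at most $p$. Then $\DD=\PP$ for all polynomials $l$ of degree at most $p$ outside a closed set of Lebesgue measure zero.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $l-\frac12W$ is bounded below. In (b), all the polynomials involved are $W$-uniform for the polynomial $W=1+|y|^p+|z|^p$. The polynomials $l$ with $P(0)>-\infty$ form a convex set. Theorem~\ref{th:dirichlet} applies in its interior, $\DD=\PP=-\infty$ outside it, and its boundary is a closed null set.
\end{proof}

Part (a) covers, for instance, $l=\sqrt{1+|z|^2}+U(x,y)$ with $U$ bounded and uniformly continuous. In part (b), estimate~\eqref{e:tame} shows that the constructed field satisfies $|D_y\theta|\le C(1+|y|)^{p-1}$ and $|\theta|+|D_x\theta|\le C(1+|y|)^p$. These bounds imply the growth conditions of~\cite[(3.7)]{FT}, so (b) also holds for the $W^{1,p}$ relaxations studied there.

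\subsection{Duality gaps with polynomial data}\label{ss:gaps}
In the following examples $m=1$ and $f=g=0$. The arguments remain valid if $k$ is continuous and the growth of $\theta$ is restricted, so they also provide the counterexamples missing in~\cite[section 1.2]{CBFG}.

\emph{The threshold $p>n$.} On the unit ball of $\R^3$, with no constraints, let $l=|z|^2+|x|^2y^{24}-y^{14}$. Then $l\ge-|x|^{-14/5}$, so $\PP$ is finite. Take $u=tr^{-1/5}\zeta(x/r)$, where $\zeta$ is a bump function on the unit ball and $t>0$ is small and fixed. The mean of $l(x,u,Du)$ over $|x|<r$ is at most $Cr^{-12/5}-C^{-1}r^{-14/5}$, which tends to $-\infty$ as $r\to0$. As in Step 6, $\DD=-\infty$.

\emph{Boundary conditions.} Let $X=(0,\pi)$, $l=z^2-y^2$ and $u(0)=u(\pi)=0$. For $0<\omega<1$ put $b(x)=\omega\tan(\omega(x-\pi/2))$. Then $z^2-\omega^2y^2+\cD(by^2)=(z+by)^2$ on the interior piece. Integrating against $\mu\in\cM$ and letting $\omega\to1$ gives $\PP=L^*=0$. However, if $l+\cD\theta\ge k$ on the interior piece, integrating along $u=1+t\sin x$ gives
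\[
\int_0^\pi k\dd x\le-\pi-4t+\theta(\pi,1)-\theta(0,1)\quad\text{for all }t.
\]
Hence $\DD=\Dint=-\infty$. Thus Theorem~\ref{th:main}(i) does not extend to Dirichlet conditions, $\eps_0=0$ is not allowed in Theorem~\ref{th:dirichlet}, and the exceptional set in Corollary~\ref{c:dirichlet}(b) can be nonempty.

\emph{A finite gap.} Let $X=(0,1)$, $u(0)=1$, $u(1)=0$ and $l=x^2z^4+b(|y|+|z|)$ with $b\ge0$. Taking $\theta=y$ in~\eqref{e:liouville} gives $\langle z,\mu\rangle=-1$. By H\"older's inequality, $1\le\langle x^2z^4,\mu\rangle(\int_0^1x^{-2/3}\dd x)^3$, so $\PP\ge b+\frac1{27}$. Any pair $(\theta,k)$ feasible in~\eqref{e:D} must have $|\partial_y\theta(0,y)|\le b$. Integrating along $y=z=0$ and adding the two boundary terms gives $\int k\dd\lambda\le\theta(0,1)-\theta(0,0)\le b$. So $\DD\le b<\PP$. For $b=0$ this is a convex polynomial problem, and it shows that uniformity cannot be dropped from Corollary~\ref{c:dirichlet}(a). For $b=1$ it shows that the coercivity condition of~\cite{FT} is not sufficient when $q=1$.

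\section{Further comments}\label{s:comments}

The claim in the proof of Theorem~\ref{th:main} allows any continuous values of $c$ on the boundary pieces. Parts (i) and (ii) therefore remain true when $L[u]$ includes a boundary integral with an arbitrary continuous integrand. Theorem~\ref{th:dirichlet} identifies $\DD$ with an infimum over compactly supported measures, which is the setting of the no-gap theorem of~\cite{KR}. When $m=1$, $f=0$ and $l$ is convex in $z$, the two results together give $\DD=L^*$.

Several questions remain. The fields of Theorem~\ref{th:main} obey no growth bound in $y$. This is natural for problems posed in $W^{1,\infty}$, but it means that they need not be admissible in $W^{1,p}$, and we make no claim about approximating them by polynomials on unbounded sets. For general pointwise constraints and $p\le n$, part (ii) does not determine $\DD$, and the coercivity condition of~\cite{FT} remains the available test. It would also be useful to extend Theorem~\ref{th:dirichlet} to mixed boundary conditions.

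\appendix
\section{Proofs of the lemmas on the divergence operator}\label{app}

A bounded Lipschitz domain admits a smooth compactly supported field $\tau$ such that $\tau\cdot\hat n\ge1$ a.e. on $\partial X$ and $x-t\tau(x)\in X$ for all $x\in\overline X$ and all small $t>0$; see~\cite[Lemma 1.5.1.9]{Grisvard} and~\cite{HMT}. By continuity, $\tau\cdot\hat n\ge1$ everywhere on each $\partial X_i$.

\begin{proof}[Proof of Lemma~\ref{l:density}]
Let $\rho_i$ be the part of $\rho$ on $\partial X_i$. As a distribution on $\R^n$, $\rho_0$ has gradient $v\rho_0-\sum_i\hat n\rho_i$, which is a finite measure. So $\rho_0$ has a density $\varrho\in BV(\R^n)$ that vanishes outside $X$, and $\nabla\varrho=v\varrho$ in $X$. The Gauss--Green formula now gives $\sum_i\hat n\rho_i=\varrho\hat n\sigma$. Taking the scalar product with $\tau$ shows that each $\rho_i$ is absolutely continuous with respect to $\sigma$. As the overlaps are null sets, $\rho_i=\varrho\sigma$ on $\partial X_i$.
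\end{proof}

Lemma~\ref{l:biting} is a capacitary analogue of the biting lemma of Brooks and Chacon~\cite{BC}. The choice of the space $\cB$ is suggested by the decomposition of measures in~\cite{BGO}.

\begin{proof}[Proof of Lemma~\ref{l:biting}]
Write $\|\cdot\|$ for the norm of $W^{1,p}(X)$. By the Hahn--Banach theorem, $\|k\|_\cB$ is the supremum of $\int k\psi\dd\lambda$ over all $\psi\in L^\infty(\lambda)$ with $|\psi|\le1$ and $|\int\psi\,\cD\xi\dd\lambda|\le\|\xi\|_{L^{p'}(X)}$ for all $\xi$. Compactly supported $\xi$ show that $\|\nabla\psi\|_{L^p(X)}\le1$. Fields concentrated near $\partial X$ then show that $\psi$ agrees with its trace on the boundary pieces. Conversely, all Sobolev functions with these bounds are admissible. It follows that $\|\cdot\|_\cB$ is a norm, and that on $L^\infty(\lambda)$ it is dominated by a multiple of the norm of the reflexive space $W^{1,p}(X)^*$.

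Suppose that $\|k_j\|_{L^1(\lambda)}\le M$. Let $\phi_{j,i}$ maximize $\int\phi|k_j|\dd\lambda-2^i\|\phi\|$ over $\phi\in W^{1,p}(X;[0,1])$; it exists by the direct method. Comparison with $\phi=0$ gives $\|\phi_{j,i}\|\le2^{-i}M$. For $\psi\in W^{1,p}(X)$ and $t>0$, the function $\min(1,\phi_{j,i}+t|\psi|)$ has norm at most $\|\phi_{j,i}\|+t\|\psi\|$. Comparing with it, dividing by $t$ and letting $t\to0$ gives
\[
\int_{\{\phi_{j,i}<1\}}|\psi|\,|k_j|\dd\lambda\le2^i\|\psi\|.
\]
Set $\Phi_{j,i}=\min(1,\sum_{i'\ge i}\phi_{j,i'})$ and $k_{j,i}=(1-\Phi_{j,i})k_j$. Then $\|\Phi_{j,i}\|\le2^{1-i}M$, and $k_{j,i}$ has norm at most $2^i$ in $W^{1,p}(X)^*$. Since $\Phi_{j,i}$ decreases with $i$, the masses $m_{j,i}=\|k_{j,i}\|_{L^1(\lambda)}$ satisfy
\begin{equation}\label{e:masses}
\|k_{j,i'}-k_{j,i}\|_\cB\le\|k_{j,i'}-k_{j,i}\|_{L^1(\lambda)}=m_{j,i'}-m_{j,i}\qquad(i'\ge i).
\end{equation}
Pass to a subsequence in $j$ such that, for every $i$, $m_{j,i}\to m_i$ and $k_{j,i}\rightharpoonup k^i$ in $\cB$. The $m_i$ increase to some $m_\infty\le M$, so by~\eqref{e:masses} the $k^i$ converge in $\cB$ to some $k_\infty$. After passing to a further subsequence and relabelling, $m_{j,j}\to m_\infty$. Then $\limsup_j\|k_{j,j}-k_{j,i}\|_\cB\le m_\infty-m_i$ for each $i$, and hence $k_{j,j}\rightharpoonup k_\infty$. Finally, approximate $\Phi_{j,j}$ in $W^{1,p}(X)$ by $\phi_j\in C^1(\overline X;[0,1])$. As each $k_j$ is bounded, we can arrange that $\|\phi_j\|\to0$ and $\|(\phi_j-\Phi_{j,j})k_j\|_{L^1(\lambda)}\to0$.
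\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:riccati}]
The continuous functions that lie below $\cD\xi-\alpha^{-1}\one_X|\xi|^{p'}-e+\alpha$ for some $\xi$ form a convex set. If no $\xi$ has the required property, this set misses the open cone of positive functions in $C(\cX)$. Separation gives a nonzero measure $\rho\ge0$ such that
\begin{equation}\label{e:sep}
\int\cD\xi\dd\rho-\alpha^{-1}\int|\xi|^{p'}\dd\rho_0\le\int(e-\alpha)\dd\rho\quad\text{for all }\xi.
\end{equation}
By scaling, $\xi\mapsto\int\cD\xi\dd\rho$ is bounded in the norm of $L^{p'}(\rho_0)$, so it equals $-\int v\cdot\xi\dd\rho_0$ for some $v\in L^p(\rho_0)$. Lemma~\ref{l:density} gives $\rho=\varrho\lambda$ with $\nabla\varrho=v\varrho$. Thus $\varrho^{1/p}\in W^{1,p}(X)$, and Morrey's inequality gives
\[
\sup\varrho\le C\int_X(1+|v|^p)\varrho\dd x.
\]
On the other hand, taking the supremum over $\xi$ in~\eqref{e:sep} yields, with $c_p>0$ depending only on $p$,
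\[
c_p\alpha^{p-1}\int_X|v|^p\varrho\dd x+\alpha\int_X\varrho\dd x\le\beta\sup\varrho.
\]
If $C\beta<\min(c_p\alpha^{p-1},\alpha)$, these two inequalities force $\varrho=0$, a contradiction.
\end{proof}

\end{document}
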